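\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\est}{\widetilde{\theta}_t}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dk}{d_{\mathrm{Kol}}}
\newcommand{\Xo}{X^{\circ}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\Large Necessary and sufficient conditions and exact rates in the Cauchy limit theorem for non-ergodic Gaussian Ornstein--Uhlenbeck processes}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract}: Let $dX_t=\theta X_tdt+dG_t$, where $\theta>0$ and $G$ is a continuous centered Gaussian process. El Machkouri, Es-Sebaiy and Ouknine gave four conditions on $G$ under which the least squares estimator $\est$ of $\theta$ is asymptotically Cauchy. We drop all four and determine, for every $G$ and every finite $t$, the distance from the law of $\est$ to the Cauchy family up to absolute constants, in both the total variation and the Kolmogorov metric. This gives a necessary and sufficient condition for a Cauchy limit and shows that such a limit always holds in total variation. For fractional, sub-fractional and bifractional Brownian motion we find the exact rate of convergence with its constant. The rate is only polynomial outside the Brownian case, but an explicit adjustment of the Cauchy parameters reduces the error to the exact order $t^2e^{-\theta t}$.}

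\section{Introduction}

Least squares estimators of explosive linear systems converge exponentially fast, and their limit law is typically Cauchy. When the noise has memory, the available results give sufficient conditions for this limit and do not measure its accuracy. The following lines of work are the closest to ours.
\begin{description}
\item{-} Discrete time. White \cite{White} and Anderson \cite{And} obtained the Cauchy limit for explosive autoregressions. The approximation of the error by a ratio of two linear functionals of the noise goes back to this work. Dependent innovations are treated in \cite{Blu}.
\item{-} Continuous time. Fractional and sub-fractional noises with $H>\frac12$ were studied in \cite{BEO} and \cite{Mendy}, and a general theorem was proved in \cite{EEO}. It has been adapted to weighted fractional noise \cite{AAE} and to Vasicek models \cite{EE}. Lu \cite{Lu} verified its hypotheses for a class of perturbations of fractional Brownian motion. Chen, Gao and Li \cite{CGL} extended it to normalizations $t^\beta e^{\theta t}$.
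\item{-} Error estimates. Berry--Esseen bounds and expansions are known for the normal limit of the ergodic case, see for instance \cite{CKL,TY}. For $\theta>0$ and Brownian noise, sharp large deviations are proved in \cite{BCS}. We know of no rate for the Cauchy limit of \cite{EEO}, and of no necessary condition for it.
\end{description}

The model and the estimator are
\begin{equation}\label{OU}
X_0=0,\quad dX_t=\theta X_tdt+dG_t,\qquad\qquad \est=\frac{X_t^2}{2\int_0^tX_s^2ds},
\end{equation}
where $\theta>0$ and $G$ is a continuous centered Gaussian process with $G_0=0$. Put
\[
T_t=e^{\theta t}(\est-\theta),\qquad Y_t=e^{-\theta t}\int_0^te^{\theta s}dG_s,\qquad \xi=\theta\int_0^\infty e^{-\theta s}G_sds,\qquad \nu^2=E\xi^2 ,
\]
the last two when they exist. The main theorem of \cite{EEO} assumes that
\begin{itemize}
\item[$(\mathcal H1)$] $G$ has H\"older continuous paths;
\item[$(\mathcal H2)$] $EG_t^2\le ct^{2\gamma}$ for some $c,\gamma>0$;
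\item[$(\mathcal H3)$] $EY_t^2\to\sigma^2>0$;
\item[$(\mathcal H4)$] $E(G_sY_t)\to0$ for each fixed $s$,
\end{itemize}
and concludes that, as $t\to\infty$,
\begin{equation}\label{old}
T_t\ \hbox{ converges in law to the centered Cauchy law of scale }\ 2\theta\sigma/\nu .
\end{equation}

Our main result, Theorem \ref{main}, uses none of these hypotheses. From the covariance of $X$ on $[0,t]$ we define two explicit numbers $\kappa_t\le\delta_t$, and we set $\Delta_t=\frac{\kappa_t}{2\pi}\log(1+\delta_t^{-2})$. The distance from the law of $\est$ to the Cauchy family then lies between two absolute multiples of
\[
\min\{1,\ \delta_t+\Delta_t\},
\]
and in total variation it equals $\Delta_t+O(\delta_t)$. Thus $\est$ is asymptotically Cauchy, under some centering and scaling, \emph{if and only if} $\delta_t\to0$.

For noise of polynomial growth, Theorem \ref{poly} gives all possible limits of $t^\beta T_t$ and a Cauchy approximation with an exponentially small error. In particular, when $\nu>0$, \eqref{old} is equivalent to $(\mathcal H3)$ together with the single condition $E(\xi Y_t)\to0$.

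The proof conditions the path on its endpoint. This writes $1/\est$ exactly as a quadratic polynomial in $1/X_t$ whose coefficients are independent of $X_t$. Nothing is lost by passing to the reciprocal, since the Cauchy family is invariant under M\"obius maps.

\medskip
\noindent{\bf Examples of the driving process.}

\emph{\underline{Fractional Brownian motion}}:\\
The total variation error in \eqref{old} is equivalent to $\frac{|2H-1|}{\pi\Gamma(2H)}(\theta t)^{2H-2}$ if $H\ne\frac12$, and to $\frac1\pi(\theta t)^2e^{-\theta t}$ if $H=\frac12$. After adjusting the Cauchy parameters, the second expression gives the error for every $H$ (Section 3.1).

\emph{\underline{Sub-fractional and bifractional Brownian motion}}:\\
Outside the Brownian case the exact orders are $t^{2H-2}$ and $t^{2HK-1-\min(1,2H)}$ respectively. We compute the constants in Sections 3.2 and 3.3.

\emph{\underline{Brownian noise with exponential volatility}}:\\
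For $dG_t=e^{at}dW_t$, the estimator is asymptotically Cauchy exactly when $|a|\le\theta$. This includes the case $a=\theta$, in which $\xi$ does not exist (Section 3.4).

\section{Asymptotic behavior of the estimator}

Integrals of smooth deterministic functions against $dG$ are defined by integration by parts, so continuity of $G$ is enough. We have
\[
X_t=e^{\theta t}\int_0^te^{-\theta s}dG_s=G_t+\theta e^{\theta t}Z_t,\qquad Z_t=\int_0^te^{-\theta s}G_sds .
\]
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,t]$, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. We only consider times at which $\tau:=\|X_t\|_2>0$, since otherwise $\est$ is zero or undefined. For $s\in[0,t]$, let
\[
m(s)=\frac{E(X_sX_t)}{\tau^2},\qquad \Xo_s=X_s-m(s)X_t,\qquad L=2\langle m,\Xo\rangle,\qquad\lambda=\|L\|_2 .
\]
All these objects depend on $t$. The bridge $\Xo$ is independent of $X_t$, and
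\begin{equation}\label{key}
\frac1{2\est}=\Big\|m+\frac{\Xo}{X_t}\Big\|^2=\|m\|^2+\frac L{X_t}+\frac{\|\Xo\|^2}{X_t^2}.
\end{equation}

Some statements will refer to the following growth condition, which is implied by $(\mathcal H2)$.
\begin{itemize}
\item[$(\mathcal P)$] There are $c>0$ and $\gamma\ge0$ such that $E(G_{t+x}-G_t)^2\le c(1+t)^{2\gamma}$ for $t\ge0$, $0\le x\le1$.
\end{itemize}
Under $(\mathcal P)$ we have $\|G_r-G_s\|_2\le C(1+r-s)(1+r)^\gamma$ for $s\le r$. We can therefore define $U_t$, and rewrite $Y_t$, by
\begin{equation}\label{UY}
U_t=\int_0^\infty\theta e^{-\theta x}(G_{t+x}-G_t)dx,\qquad Y_t=\int_0^\infty\theta e^{-\theta x}(G_t-G_{(t-x)^+})dx .
\end{equation}
It follows that
\begin{equation}\label{growth}
\xi=U_0,\qquad X_t=e^{\theta t}\xi-U_t,\qquad \|U_t\|_2+\|Y_t\|_2\le C(1+t)^\gamma .
\end{equation}

\subsection{Consistency}

\begin{theorem}\label{cons}
(a) $\est\to\theta$ in probability if and only if $\|m\|^2\to\frac1{2\theta}$ and $\tau^{-2}E\|\Xo\|^2\to0$.

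(b) Under $(\mathcal P)$, $\est\to\theta$ almost surely if and only if $\nu>0$ and $e^{-\theta t}G_t\to0$ almost surely.
\end{theorem}

The necessity in (a) comes from a tail estimate, which will also serve for the main theorem. The lemmas of this section are proved in the Appendix.

\begin{lemma}\label{tail}
Let $(\Lambda,\Xi)$ be a centered jointly Gaussian pair, with $\Lambda$ real and $\Xi$ in a separable Hilbert space. Let $N\sim\mathcal N(0,1)$ be independent of this pair, and put
\begin{equation}\label{S}
S=\frac\Lambda N+\frac{\|\Xi\|^2}{N^2},\qquad q=E\|\Xi\|^2 .
\end{equation}
Then $P(S>x)\ge c_0\min\{1,\sqrt{q/x}\}$ for all $x>0$, with an absolute constant $c_0>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{cons}]
(a) Put $q=\tau^{-2}E\|\Xo\|^2$. By \eqref{key} and Lemma \ref{tail}, $P(\est<\theta/2)\ge c_0\min\{1,\sqrt{\theta q}\}$. So consistency forces $q\to0$. If $q\to0$, then $\|\Xo/X_t\|\to0$ in probability, and by \eqref{key} consistency is equivalent to $\|m\|^2\to\frac1{2\theta}$.

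(b) Taking expectations shows that $\int_0^\infty e^{-\theta s}(G_s^2+U_s^2)ds<\infty$ almost surely. If $\nu=0$, then $X=-U$, so $\int_0^tX_s^2ds=O(e^{\theta t})$. This is incompatible with $\frac d{dt}\log\int_0^tX_s^2ds=2\est\to2\theta$.

Let $\nu>0$. Almost surely, $\theta Z_t\to\xi\ne0$ and $e^{-2\theta t}\int_0^tG_s^2ds\to0$, and therefore $2\theta e^{-2\theta t}\int_0^tX_s^2ds\to\xi^2$. So strong consistency means that $(e^{-\theta t}G_t+\theta Z_t)^2\to\xi^2$ almost surely. This holds if $e^{-\theta t}G_t\to0$. Conversely, by continuity of the paths it forces $e^{-\theta t}G_t$ to converge almost surely, and the limit is $0$ because $e^{-\theta t}G_t\to0$ in $L^2(\Omega)$.
\end{proof}

\begin{remark}
The condition $\nu>0$ is used tacitly in \cite{EEO}, but it does not follow from $(\mathcal H1)$--$(\mathcal H4)$. Let $W$ be a Brownian motion, $X_t=\int_0^te^{-\theta(t-s)}dW_s$ and $G=2X-W$. Then \eqref{OU} holds and $Y_t=\int_0^t(1-2\theta(t-s))e^{-\theta(t-s)}dW_s$. The four hypotheses are satisfied, while $\xi=0$.
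\end{remark}

\subsection{Asymptotic distribution}

The total variation distance $\dtv$ and the Kolmogorov distance $\dk$ are the suprema of the difference of two laws over Borel sets and over half-lines, respectively. A random variable in their arguments stands for its law.

Following McCullagh \cite{McC}, we denote by $\Ca_z$ the Cauchy law with location $\Re z$ and scale $\Im z>0$, so that $\Ca_i$ is the standard one. For real $z$, $\Ca_z$ is the point mass at $z$. We use three known facts.

First, a real M\"obius map $M$ sends $\Ca_z$, $\Im z>0$, to $\Ca_{z'}$, where $z'$ is whichever of $M(z)$, $M(\bar z)$ lies in the upper half-plane \cite{McC}. For laws that do not charge its pole, $M$ preserves $\dtv$. It changes $\dk$ by a factor at most $2$, since the preimage of a half-line is an interval or the complement of one.

Second, if $(A,B)$ is a centered Gaussian pair with $EB^2>0$, then $A/B$ has law $\Ca_{\zeta(A,B)}$, where
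\[
\zeta(A,B)=\frac{E(AB)+iD(A,B)}{EB^2},\qquad D(A,B)=\sqrt{EA^2\,EB^2-(E(AB))^2}.
\]

Third, by Nielsen and Okamura \cite{NO},
\begin{equation}\label{tv}
\dtv(\Ca_z,\Ca_w)=\frac2\pi\arctan\frac{|z-w|}{2\sqrt{\Im z\,\Im w}} .
\end{equation}
(Both sides are M\"obius invariant, so it suffices to check this for $z=i$ and $w=ib$, where the densities cross at $\pm\sqrt b$.)

Now define
\[
\delta_t=\frac{E\|\Xo\|^2}{\tau\lambda},\qquad
\kappa_t=\frac{E\|\Xo-E(\Xo|L)\|^2}{\tau\lambda},\qquad
\Delta_t=\frac{\kappa_t}{2\pi}\log\big(1+\delta_t^{-2}\big),
\]
\[
z_t=\frac1{2\|m\|^2-2i\lambda/\tau}.
\]
If $\lambda=0$ we set $\delta_t=\infty$ and $\Delta_t=0$. These numbers are explicit in the covariance operator $Q$ of the bridge: $\lambda^2=4\langle m,Qm\rangle$, and the numerators of $\delta_t$ and $\kappa_t$ are $\operatorname{tr}Q$ and $\operatorname{tr}Q-\|Qm\|^2/\langle m,Qm\rangle$. Since $\kappa_t\le\delta_t$, we have $\Delta_t\le\frac1{2\pi}$, and $\Delta_t\to0$ whenever $\delta_t\to0$.

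The next theorem is the main result. Infima over $z$ are taken over the open upper half-plane.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following holds for every continuous centered Gaussian process $G$ with $G_0=0$, every $\theta>0$ and every $t$ with $EX_t^2>0$.
\begin{itemize}
\item[(a)] $\displaystyle\inf_z\dk(\est,\Ca_z)\ge c\min\{1,\delta_t+\Delta_t\}$.
\item[(b)] If $\delta_t\le1$, then each of the three numbers
\[
\dtv(\est,\Ca_{z_t}),\qquad\dk(\est,\Ca_{z_t}),\qquad\inf_z\dtv(\est,\Ca_z)
\]
differs from $\Delta_t$ by at most $C\delta_t$.
\end{itemize}
Consequently, there exist deterministic $a_t\in\R$ and $b_t>0$ such that $(\est-a_t)/b_t$ converges in law to $\Ca_i$ if and only if $\delta_t\to0$. In that case one may take $a_t+ib_t=z_t$, and the convergence holds in total variation.
\end{theorem}

The proof rests on an expansion of Edgeworth type around the Cauchy law, uniform over all Gaussian pairs.

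\begin{lemma}\label{edge}
In Lemma \ref{tail}, suppose that $E\Lambda^2=1$ and $\delta:=E\|\Xi\|^2\in(0,1]$. Put $\kappa=E\|\Xi-E(\Xi|\Lambda)\|^2$, and let $\mu$ be the probability measure with density
\[
\frac{1+\kappa x\mathbf 1_{\{|x|\le1/\delta\}}}{\pi(1+x^2)} .
\]
Then $\dtv(S,\mu)\le C\delta$, with an absolute constant $C$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
We drop the index $t$ from $\delta,\kappa,\Delta$. All constants in this proof are absolute. If $\Xo=0$, then $\est$ is constant, $\delta=\infty$, and (a) is clear. Otherwise put
\[
\omega=\max\Big\{\frac\lambda\tau,\frac{E\|\Xo\|^2}{\tau^2}\Big\},\qquad N=\frac{X_t}\tau,\qquad\Lambda=\frac L{\tau\omega},\qquad\Xi=\frac{\Xo}{\tau\sqrt\omega},
\]
and define $S$ and $q$ by \eqref{S}. Then $E\Lambda^2\le1$ and $q=\min\{1,\delta\}$. By \eqref{key},
\[
\est=M(S),\qquad M(x)=\frac1{2\|m\|^2+2\omega x}.
\]
If $\delta\le1$, then $\omega=\lambda/\tau$, the map $M$ sends $\Ca_i$ to $\Ca_{z_t}$, and Lemma \ref{edge} applies with the present $\delta$ and $\kappa$. Writing $F_z$ and $F_\mu$ for the distribution functions of $\Ca_z$ and $\mu$, direct integration gives
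\begin{equation}\label{Fmu}
\dtv(\mu,\Ca_i)=\Delta,\qquad F_\mu(x)=F_i(x)-\Delta+\frac\kappa{2\pi}\log(1+x^2)\quad(|x|\le1/\delta).
\end{equation}
By M\"obius invariance it suffices to prove (a) with $S$ in place of $\est$. Fix $z=a+ib$ and put $d=\dk(S,\Ca_z)$. We may assume that $d\le\frac1{16}$.

\emph{Step 1: $d\ge cq$.} Since $E\Lambda^2\le1$ and $q\le1$, Markov's inequality gives an absolute $R\ge1$ with $P(|S|>R)\le\frac18$. Then $\Ca_z$ gives mass less than $\frac14$ to each of $(-\infty,-R)$ and $(R,\infty)$. Its quartiles $a\pm b$ thus lie in $[-R,R]$, and so $1-F_z(x)\le R/x$ for $x\ge2R$. Take $x=R'/q$ with $R'=\max\{2R,(2R/c_0)^2\}$. Lemma \ref{tail} yields
\[
d\ge\frac{c_0q}{\sqrt{R'}}-\frac{Rq}{R'}\ge\frac{c_0q}{2\sqrt{R'}} .
\]

\emph{Step 2: $d\ge c\Delta$.} By Step 1 we may assume that $\delta$ is below a small absolute constant. Consider
\[
\Psi(u_1,u_2,u_3)=\cot\pi u_1-2\cot\pi u_2+\cot\pi u_3 .
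\]
The function $\cot\pi F_z(x)=(a-x)/b$ is affine in $x$, so $\Psi$ vanishes at $(F_z(-1),F_z(0),F_z(1))$. On the other hand,
\[
\Psi\big(\tfrac14-\Delta,\tfrac12-\Delta,\tfrac34-\Delta\big)=2\tan2\pi\Delta-2\tan\pi\Delta\ge2\pi\Delta .
\]
By Lemma \ref{edge} and \eqref{Fmu}, the two triples differ by at most $d+C\delta$ in each coordinate. Both lie in $[\frac18,\frac78]^3$, where $\Psi$ is Lipschitz. Hence $\Delta\le C(d+\delta)$, and Step 1 gives $\Delta\le Cd$. This proves (a).

\emph{Step 3: the distances to $\Ca_{z_t}$.} Let $\delta\le1$. Lemma \ref{edge} and \eqref{Fmu} give
\[
\dk(\est,\Ca_{z_t})\le\dtv(\est,\Ca_{z_t})=\dtv(S,\Ca_i)=\Delta+O(\delta).
\]
For the lower bound on $\dk$ we use the half-line $(-\infty,M(0))$. Since $\est>0$,
\[
P(\est<M(0))=P(S>0)=\tfrac12+\Delta+O(\delta).
\]
The pole of $M$ is $-x_0$, where $x_0=\tau\|m\|^2/\lambda$. The Cauchy--Schwarz inequality gives $\lambda^2\le4\|m\|^2E\|\Xo\|^2$, that is, $x_0\ge1/(4\delta)$. Therefore
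\[
F_{z_t}(M(0))=\tfrac12+F_i(-x_0)\le\tfrac12+4\delta/\pi,
\]
and $\dk(\est,\Ca_{z_t})\ge\Delta-C\delta$.

\emph{Step 4: the infimum in total variation.} It remains to prove that $\dtv(\mu,\Ca_z)\ge\Delta-C\delta$ for every $z$. We may assume $\dtv(\mu,\Ca_z)\le\Delta$, so that $\dtv(\Ca_z,\Ca_i)\le2\Delta\le1/\pi$. By \eqref{tv}, $z$ then lies in a fixed compact subset of the upper half-plane. Let $f_z$ and $f_\mu$ be the densities, and put $g_1=f_z-f_i$ and $g_2=f_\mu-f_i$. On that compact set $|g_1|\le C|z-i|f_i$, and $|z-i|\le C\int|g_1|$ by \eqref{tv}. So there is an absolute $R$ with $\int_{|x|>R}|g_1|\le\int_{|x|\le R}|g_1|$. It follows that
\[
\int|g_2-g_1|\ge\int_{|x|>R}(|g_2|-|g_1|)+\int_{|x|\le R}(|g_1|-|g_2|)\ge\int|g_2|-2\int_{|x|\le R}|g_2|\ge2\Delta-C\kappa .
\]
This proves (b).

Finally, convergence in law to $\Ca_i$ implies convergence in $\dk$, because $F_i$ is continuous. So (a) shows that $\delta_t\to0$ is necessary. By (b) it is sufficient for convergence in total variation.
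\end{proof}

\subsection{Noise of polynomial growth}

We now express the result through the variables $Y_t$ and $\xi$. When $(\mathcal P)$ holds and $\nu>0$, put
\[
w_t=2\theta\,\zeta(Y_t,\xi)=\frac{2\theta}{\nu^2}\Big(E(\xi Y_t)+i\sqrt{\nu^2EY_t^2-(E(\xi Y_t))^2}\Big).
\]
From now on constants may depend on $\theta$ and $G$.

\begin{theorem}\label{poly}
Assume $(\mathcal P)$ and $\nu>0$.
\begin{itemize}
\item[(a)] Let $\beta\in\R$. Then $t^\beta T_t$ converges in law if and only if $t^\beta w_t$ converges to some $w\in\mathbb C$. The limit is then $\Ca_w$, and the convergence holds in total variation if $\Im w>0$. In particular, \eqref{old} holds if and only if $EY_t^2\to\sigma^2$ and $E(\xi Y_t)\to0$.
\item[(b)] For all large $t$,
\[
\dtv(T_t,\Ca_{w_t})\le\frac{C\,t^{2\gamma+2}e^{-\theta t}}{\Im w_t}.
\]
\item[(c)] Suppose that $\gamma=0$, that $w_t\to w$ with $\Im w>0$, that $EU_t^2\to v^2>0$, and that $E(U_sU_r)\to0$ as $\min\{s,r,|s-r|\}\to\infty$. Then
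\[
\dtv(T_t,\Ca_{w_t})\sim\dk(T_t,\Ca_{w_t})\sim\inf_z\dtv(T_t,\Ca_z)\sim\frac{2\theta v^2}{\pi\nu^2\Im w}\,(\theta t)^2e^{-\theta t}.
\]
\end{itemize}
\end{theorem}

We need to compare the bridge with a process that is explicit in $G$. For $s\in[0,t]$, let
\[
e_t(s)=e^{-\theta(t-s)},\qquad V_s=X_s-e_t(s)X_t=-\int_s^te^{-\theta(r-s)}dG_r .
\]
Let $A_t=E\|V\|^2$ be the sum of the eigenvalues of the covariance operator of $V$ on $L^2[0,t]$. Let $A_t'$ be the same sum without its two largest terms.

\begin{lemma}\label{comp}
For every $G$, without any growth condition,
\begin{gather}
\frac\theta\est=1+e^{-2\theta t}-\frac{2Y_t}{X_t}+\frac{2\theta\|V\|^2}{X_t^2},\label{c1}\\
\Big|\frac\theta{z_t}-1-e^{-2\theta t}+2\zeta(Y_t,X_t)\Big|\le\frac{3\theta A_t}{\tau^2},\qquad\Big|\tau\lambda-\frac{D(Y_t,X_t)}\theta\Big|\le A_t,\label{c2}\\
A_t'\le E\|\Xo-E(\Xo|L)\|^2\le E\|\Xo\|^2\le A_t.\label{c3}
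\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{poly}]
Let $t$ be large and put $\varepsilon_t=t^{2\gamma+1}e^{-\theta t}$. By \eqref{growth} we have $V_s=e_t(s)U_t-U_s$, and
\begin{equation}\label{sizes}
A_t\le Ct^{2\gamma+1},\qquad\|e^{-\theta t}X_t-\xi\|_2\le Ct^\gamma e^{-\theta t},\qquad\|Y_t\|_2+|w_t|\le Ct^\gamma .
\end{equation}

(b) The number $D(Y_t,B)$ is $\|Y_t\|_2$ times the distance in $L^2(\Omega)$ from $B$ to the line $\R Y_t$. So both $D(Y_t,B)$ and $E(Y_tB)$ are $\|Y_t\|_2$-Lipschitz in $B$. Replacing $e^{-\theta t}X_t$ by $\xi$ in \eqref{c2} and using \eqref{sizes}, we get
\begin{equation}\label{approx}
e^{\theta t}(z_t-\theta)=w_t+O(\varepsilon_t),\qquad e^{-\theta t}\tau\lambda=\frac{\nu^2\Im w_t}{2\theta^2}+O(\varepsilon_t).
\end{equation}
Put $\eta_t=\varepsilon_t/\Im w_t$. The claim is trivial unless $\eta_t$ is below a small constant, so assume that it is. Then \eqref{c3} and \eqref{approx} give $\delta_t\le C\eta_t\le1$. By \eqref{tv}, the Cauchy laws with parameters $e^{\theta t}(z_t-\theta)$ and $w_t$ are at distance $O(\eta_t)$. Both distances are invariant under increasing affine maps, so Theorem \ref{main}(b) shows that
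\begin{equation}\label{three}
\hbox{each of the three distances in (c) equals }\ \Delta_t+O(\eta_t).
\end{equation}
We have $\Delta_t\le\delta_t\log(e/\delta_t)$, the function $x\log(e/x)$ increases on $(0,1]$, and $\eta_t\ge ce^{-\theta t}$. Hence $\Delta_t\le Ct\eta_t$, which proves (b).

(a) By \eqref{c1} and \eqref{sizes}, $T_t=2\theta Y_t/\xi+O_P(\varepsilon_t)$. So $t^\beta T_t$ differs by $o_P(1)$ from a variable with law $\Ca_{t^\beta w_t}$. The characteristic function of $\Ca_z$ is $\exp(iu\Re z-|u|\Im z)$, so such laws converge weakly if and only if their parameters converge. Convergence in total variation follows from (b) and \eqref{tv}. The last assertion follows from $|w_t|=2\theta\|Y_t\|_2/\nu$ and $\Re w_t=2\theta E(\xi Y_t)/\nu^2$.

(c) Since $E\|e_tU_t\|^2=O(1)$, we have $A_t\sim v^2t$. The covariance $E(V_sV_r)$ is bounded, and it is small when $s,r,|s-r|,t-s,t-r$ are all large. Thus $\int_0^t\int_0^t(E(V_sV_r))^2dsdr=o(t^2)$. The largest eigenvalue is therefore $o(t)$, and $A_t'\sim v^2t$. By \eqref{c3} and \eqref{approx},
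\[
\kappa_t\sim\delta_t\sim\frac{2\theta^2v^2}{\nu^2\Im w}\,te^{-\theta t},\qquad\hbox{and so}\qquad\Delta_t\sim\frac{\theta t\,\delta_t}\pi .
\]
As $\eta_t=O(te^{-\theta t})$, the result follows from \eqref{three}.
\end{proof}

\begin{remark}
Hypothesis $(\mathcal H4)$ is not necessary for \eqref{old}. Let $N\sim\mathcal N(0,1)$ be independent of $W$, and let $G_t=W_{(t-1)^+}+Ng(t)$ with $g(t)=\int_0^t(1-2e^{-\theta s})ds$. Then $(\mathcal H1)$--$(\mathcal H3)$ hold. The variable $\xi$ does not involve $N$, so $E(\xi Y_t)\to0$ and \eqref{old} holds. Yet $E(G_sY_t)\to g(s)/\theta$. For $G_t=W_t+Nt$, on the other hand, $E(\xi Y_t)\to\theta^{-2}$, and the limit of $T_t$ is a Cauchy law that is not centered.
\end{remark}

\section{Applications to fractional and other Gaussian processes}

The three fractional examples have covariances of the form
\begin{equation}\label{class}
E(G_sG_r)=\frac k2\big(s^{2h}+r^{2h}-|s-r|^{2h}\big)+\int_0^s\!\!\int_0^r\psi(x,y)\,dy\,dx,
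\end{equation}
where $k>0$, $0<h<1$, and $\psi$ is continuous on $(0,\infty)^2$, homogeneous of degree $2h-2$, and satisfies $|\psi(x,y)|\le C(xy)^{h-1}$. This decomposition is taken from \cite{Lu,CGL}, where it is used to obtain the limits in $(\mathcal H3)$ and $(\mathcal H4)$. We need the next terms. Put
\[
\sigma^2=\frac{kh\Gamma(2h)}{\theta^{2h}},\qquad J_t=\int_0^\infty\!\!\int_0^te^{-\theta x}e^{-\theta(t-y)}\psi(x,y)\,dy\,dx .
\]

\begin{lemma}\label{app}
Assume \eqref{class}. Then $(\mathcal P)$ holds with $\gamma=0$, $\nu>0$, and
\begin{align}
EY_t^2&=\sigma^2+\theta^{-2}\psi(1,1)\,t^{2h-2}+o(t^{2h-2}),\label{var}\\
E(\xi Y_t)&=\theta^{-2}kh(2h-1)\,t^{2h-2}+J_t+o(t^{2h-2}).\label{cov}
\end{align}
Moreover $w_t\to w:=2i\theta\sigma/\nu$, and
\begin{gather}
\dtv(T_t,\Ca_{w_t})\sim\dk(T_t,\Ca_{w_t})\sim\inf_z\dtv(T_t,\Ca_z)\sim\frac\sigma{\pi\nu}(\theta t)^2e^{-\theta t},\label{fast}\\
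\dtv(T_t,\Ca_w)=\frac{1+o(1)}\pi\sqrt{\Big(\frac{E(\xi Y_t)}{\sigma\nu}\Big)^2+\Big(\frac{EY_t^2-\sigma^2}{2\sigma^2}\Big)^2}+O(t^2e^{-\theta t}).\label{slow}
\end{gather}
\end{lemma}

\begin{proof}
We have $E(G_{t+x}-G_t)^2\le kx^{2h}+C((t+x)^h-t^h)^2\le Cx^{2h}$, which gives $(\mathcal P)$. The variables $U_t$ and $Y_t$ are the integrals against $dG$ of the kernels $e^{-\theta(x-t)}\mathbf 1_{\{x>t\}}$ and $e^{-\theta(t-x)}\mathbf 1_{\{x<t\}}$. By \eqref{UY} and Fubini's theorem, the covariance of two such variables, with kernels $f_1$ and $f_2$, equals $k$ times the corresponding covariance for fractional Brownian motion, plus $\iint f_1(x)f_2(y)\psi(x,y)dxdy$.

\emph{The fractional part.} Let $B$ be a two-sided fractional Brownian motion of index $h$. Let $\rho,\rho'$ be independent exponential variables of mean $1/\theta$, and let $E'$ denote expectation over them. For $G=B$ we have $U_t=E'(B_{t+\rho}-B_t)$ and $Y_t=\bar Y_t-e^{-\theta t}\bar Y_0$, where $\bar Y_t=E'(B_t-B_{t-\rho})$. The processes $U$ and $\bar Y$ are stationary. As $|\rho-\rho'|$ has the law of $\rho$, their common variance is
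\[
\tfrac12E'\big(\rho^{2h}+\rho'^{2h}-|\rho-\rho'|^{2h}\big)=h\Gamma(2h)\theta^{-2h}.
\]
Furthermore,
\[
E(U_0\bar Y_t)=\tfrac12E'\big(t^{2h}-|t-\rho|^{2h}-|t-\rho'|^{2h}+|t-\rho-\rho'|^{2h}\big).
\]
The event $\{\rho+\rho'>t/2\}$ contributes an exponentially small amount. Outside it, the bracket equals $2h(2h-1)\int_0^\rho\int_0^{\rho'}(t-x-y)^{2h-2}dydx$. Dominated convergence gives $t^{2-2h}E(U_0\bar Y_t)\to h(2h-1)\theta^{-2}$. The same computation, with $t-x+y$ in place of $t-x-y$, gives $E(U_0U_t)=O(t^{2h-2})$.

\emph{The part due to $\psi$.} Its contribution to $E(U_sU_r)$ is $O((sr)^{h-1})$. Its contribution to $E(\xi Y_t)$ is $J_t=O(t^{h-1})$. By homogeneity, its contribution to $EY_t^2$ is
\[
t^{2h-2}\int_0^t\!\!\int_0^te^{-\theta(x+y)}\psi(1-x/t,1-y/t)\,dxdy .
\]
Here the region $\max\{x,y\}>t/2$ contributes an exponentially small amount, and dominated convergence applies on the rest. This proves \eqref{var} and \eqref{cov}, as well as the conditions on $U$ in Theorem \ref{poly}(c), with $v=\sigma$.

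\emph{Conclusion.} The covariance of $G$ is homogeneous of degree $2h$. So the variance of $\int_0^\infty e^{-ps}G_sds$ is a constant times $p^{-2h-2}$. If $\nu=0$, it vanishes for all $p>0$. Uniqueness of Laplace transforms then gives $E(G_sG_r)\equiv0$, contradicting \eqref{var}. Hence $\nu>0$ and $w_t\to w$, and \eqref{fast} follows from Theorem \ref{poly}(c). Since $w$ is purely imaginary, \eqref{tv} gives
\[
\dtv(\Ca_{w_t},\Ca_w)=\frac{1+o(1)}{\pi|w|}\sqrt{(\Re w_t)^2+(|w_t|-|w|)^2}.
\]
Together with \eqref{fast}, this is \eqref{slow}.
\end{proof}

Two distinct Cauchy densities cross at most twice, so $\dk\ge\frac12\dtv$ between Cauchy laws. The polynomial orders found below are therefore also exact for $\dk$.

\subsection{Fractional Brownian motion}

The covariance is $\frac12(s^{2H}+r^{2H}-|s-r|^{2H})$, with $H\in(0,1)$.

\begin{proposition}\label{fbm}
If $G$ is a fractional Brownian motion, then
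\[
\dtv(T_t,\Ca_{2i\theta})\sim
\begin{cases}
\dfrac{|2H-1|}{\pi\Gamma(2H)}\,(\theta t)^{2H-2},&H\ne\frac12,\\[3mm]
\dfrac1\pi(\theta t)^2e^{-\theta t},&H=\frac12 .
\end{cases}
\]
For every $H\in(0,1)$ we have $\dtv(T_t,\Ca_{w_t})\sim\frac1\pi(\theta t)^2e^{-\theta t}$, and no other choice of Cauchy laws is asymptotically closer.
\end{proposition}

\begin{proof}
Apply Lemma \ref{app} with $k=1$, $h=H$ and $\psi=0$. Here $\nu=\sigma$, so $w=2i\theta$. For $H\ne\frac12$, insert \eqref{var} and \eqref{cov} in \eqref{slow}. For $H=\frac12$ we have $EY_t^2=(1-e^{-2\theta t})/(2\theta)$ and $E(\xi Y_t)=te^{-\theta t}$. Then $w_t-w=O(te^{-\theta t})$, and the claim follows from \eqref{tv} and \eqref{fast}. The last assertion is \eqref{fast}.
\end{proof}

For instance, when $H=0.9$ and $\theta t=20$, the leading error term is about $0.15$ for the limit law and about $3\cdot10^{-7}$ for $\Ca_{w_t}$.

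\subsection{Sub-fractional Brownian motion}

The covariance is $s^{2H}+r^{2H}-\frac12((s+r)^{2H}+|s-r|^{2H})$, with $H\in(0,1)$. The case $H=\frac12$ is covered by Proposition \ref{fbm}.

\begin{proposition}
Let $G$ be a sub-fractional Brownian motion with $H\ne\frac12$, and let $\sigma^2=H\Gamma(2H)\theta^{-2H}$. Then \eqref{fast} holds, and
\[
\dtv(T_t,\Ca_{2i\theta\sigma/\nu})\sim\frac{|2H-1|}{2\pi\Gamma(2H)}\,(2\theta t)^{2H-2}.
\]
\end{proposition}

\begin{proof}
Formula \eqref{class} holds with $k=1$, $h=H$ and $\psi(x,y)=-H(2H-1)(x+y)^{2H-2}$. The bound on $\psi$ follows from $x+y\ge2\sqrt{xy}$. In $J_t$ the region $y<t/2$ contributes an exponentially small amount, and dominated convergence on the rest gives $J_t\sim-H(2H-1)\theta^{-2}t^{2H-2}$. The two main terms of \eqref{cov} cancel, so $E(\xi Y_t)=o(t^{2H-2})$. It remains to insert $\psi(1,1)=-2^{2H-2}H(2H-1)$ in \eqref{var} and \eqref{slow}.
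\end{proof}

\subsection{Bifractional Brownian motion}

The covariance is $2^{-K}((s^{2H}+r^{2H})^K-|s-r|^{2HK})$, with $(H,K)\in(0,1)^2$. Put $h=HK$ and $\sigma^2=2^{1-K}h\Gamma(2h)\theta^{-2h}$. (The factor $2^{1-K}$ is missing from the limiting variance printed in the arXiv version of \cite{EEO}.) Define
\[
a_0=\frac{H^2K(K-1)}{2\theta^2\sigma^2},\qquad a_1=\frac{2^{1-K}h(2h-1)}{\theta^2\sigma\nu},\qquad a_2=\frac{2^{2-K}H^2K(K-1)\Gamma(2H)}{\theta^{2H+1}\sigma\nu}.
\]

\begin{proposition}
If $G$ is a bifractional Brownian motion, then \eqref{fast} holds, and
\[
\pi\,\dtv(T_t,\Ca_{2i\theta\sigma/\nu})\sim
\begin{cases}
|a_2|\,t^{2HK-2H-1},&H<\frac12,\\[1mm]
\sqrt{a_0^2+(a_1+a_2)^2}\;t^{K-2},&H=\frac12,\\[1mm]
\sqrt{a_0^2+a_1^2}\;t^{2HK-2},&H>\frac12 .
\end{cases}
\]
\end{proposition}

\begin{proof}
Put $c_1=2^{2-K}H^2K(K-1)$. Formula \eqref{class} holds with $k=2^{1-K}$ and
\[
\psi(x,y)=c_1(xy)^{2H-1}(x^{2H}+y^{2H})^{K-2}=c_1x^{2H-1}y^{2h-2H-1}\big(1+(x/y)^{2H}\big)^{K-2}.
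\]
The bound on $\psi$ follows from $x^{2H}+y^{2H}\ge2(xy)^H$. The last factor above is at most $1$ and tends to $1$ as $y\to\infty$. Discarding $y<t/2$ and using dominated convergence, we find $J_t\sim c_1\Gamma(2H)\theta^{-2H-1}t^{2h-2H-1}$. Also $\psi(1,1)=H^2K(K-1)$. Hence
\[
\frac{E(\xi Y_t)}{\sigma\nu}=(a_1+o(1))t^{2h-2}+(a_2+o(1))t^{2h-2H-1},\qquad\frac{EY_t^2-\sigma^2}{2\sigma^2}\sim a_0t^{2h-2}.
\]
Since $a_0$ and $a_2$ are nonzero, \eqref{slow} gives the result.
\end{proof}

\subsection{Brownian noise with exponential volatility}

This family contains noises on both sides of the criterion $\delta_t\to0$. For $a\ne0$ it violates $(\mathcal H2)$ or $(\mathcal H3)$. We write $\asymp$ for equality up to positive constant factors, for large $t$.

\begin{proposition}
Let $G_t=\int_0^te^{as}dW_s$, with $a\in\R$. For $d=\dtv$ and for $d=\dk$,
\[
\inf_zd(\est,\Ca_z)\asymp
\begin{cases}
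t^2e^{-\theta t},&a=0,\\
te^{-(\theta-|a|)t},&0<|a|<\theta,\\
t^{-1/2}\log t,&|a|=\theta,\\
1,&|a|>\theta .
\end{cases}
\]
For $a=\theta$, the variable $\sqrt{t/\theta}\,(\est-\theta)$ converges to $\Ca_i$ in total variation.
\end{proposition}

\begin{proof}
Put $I(b)=\int_0^te^{2bs}ds$ and $r_t=\sqrt{I(a-\theta)I(a+\theta)}/I(a)$. The It\^o isometry gives
\[
\tau^2=e^{2\theta t}I(a-\theta),\qquad EY_t^2=e^{-2\theta t}I(a+\theta),\qquad E(X_tY_t)=I(a),\qquad A_t\le\frac{I(a)}{2\theta}.
\]
Thus $D(Y_t,X_t)=I(a)\sqrt{r_t^2-1}$.

We claim that $A_t'\ge cI(a)$ for large $t$. For $a=0$ this was shown in the proof of Theorem \ref{poly}(c). Otherwise take $j=0$ if $a<0$, and $j=t-1$ if $a>0$. On $[j,j+1]$, the process $V$ is the sum of $-\int_s^{j+1}e^{-\theta(r-s)}dG_r$ and an independent process. After a time shift, the first summand is a copy of $e^{aj}$ times the process $V$ for $t=1$. The covariance of the latter has infinite rank, since it generates the same Gaussian space as $W$ on $[0,1]$. The min-max principle gives $A_t'\ge e^{2aj}A_1'\ge cI(a)$.

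If $|a|>\theta$, then $r_t$ is bounded, so $\delta_t\ge c$ by \eqref{c2} and \eqref{c3}. In the first three cases $r_t$ has order $e^{\theta t}/t$, $e^{(\theta-|a|)t}$ and $\sqrt t$ respectively. The same inequalities then give $\kappa_t\asymp\delta_t\asymp1/r_t$, and so $\delta_t+\Delta_t\asymp(\log r_t)/r_t$. Theorem \ref{main} yields the stated orders. For $a=\theta$, \eqref{c2} reads $\theta/z_t=1-i/\sqrt{\theta t}+O(1/t)$. Hence $z_t=\theta+i\sqrt{\theta/t}+O(1/t)$, and the last claim follows from Theorem \ref{main} and \eqref{tv}.
\end{proof}

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

We write $\varphi$ for the standard normal density. A centered Gaussian element $\Xi$ of a Hilbert space satisfies $E\|\Xi\|^4\le3(E\|\Xi\|^2)^2$, as one sees by diagonalizing its covariance. In the first two proofs all constants are absolute.

\begin{proof}[Proof of Lemma \ref{tail}]
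We may assume $q>0$. The Paley--Zygmund inequality gives $P(\|\Xi\|^2\ge q/2)\ge\frac1{12}$. On this event, $S>x$ as soon as $\Lambda N\ge0$ and $0<N^2<q/(2x)$. Given $(\Lambda,\Xi)$, these two conditions have probability at least $\int_0^{\sqrt{q/(2x)}}\varphi\ge c\min\{1,\sqrt{q/x}\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{edge}]
\emph{Step 1: a quadratic perturbation of a normal variable.} Let $p$ be a polynomial of degree at most $2$, and let $\varepsilon$ be the sum of the absolute values of its coefficients. We show that, for every Borel function $f$ with $|f|\le1$,
\begin{equation}\label{pert}
\Big|Ef(\Lambda+p(\Lambda))-\int f\cdot\big(\varphi-(p\varphi)'\big)\Big|\le C\varepsilon^2 .
\end{equation}
This is a bound on the norm of a finite signed measure, so we may take $f$ smooth with compact support. The left side is at most $2+C\varepsilon$, so we may also assume that $\varepsilon$ is below a small absolute constant.

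Fix a smooth function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, and put $\tilde p(y)=p(y)\chi(\sqrt\varepsilon y)$. Then
\[
|\tilde p'|\le C\sqrt\varepsilon\le\tfrac12,\qquad|\tilde p^{(j)}(y)|\le C\varepsilon(1+y^2)\quad(0\le j\le3).
\]
Since $p=\tilde p$ for $|y|\le\varepsilon^{-1/2}$, the Gaussian tail bound shows that replacing $p$ by $\tilde p$ changes each term of \eqref{pert} by $O(\varepsilon^2)$. For $0\le u\le1$ define
\[
\Phi(u)=\int f(y+u\tilde p(y))\varphi(y)dy,\qquad\mathcal D_ug=-\Big(\frac g{1+u\tilde p'}\Big)'.
\]
Integration by parts gives $\Phi'(0)=-\int f\cdot(\tilde p\varphi)'$ and
\[
\Phi''(u)=\int f''(y+u\tilde p)\,\tilde p^2\varphi\,dy=\int f(y+u\tilde p)\,\mathcal D_u^2(\tilde p^2\varphi)\,dy .
\]
As $1+u\tilde p'\ge\frac12$, the function $|\mathcal D_u^2(\tilde p^2\varphi)|$ is bounded by $\varepsilon^2\varphi$ times a fixed polynomial in $|y|$. So $|\Phi''|\le C\varepsilon^2$, and Taylor's formula proves \eqref{pert}.

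\emph{Step 2: conditioning on $N$.} Write $\Xi=a\Lambda+\Xi'$, where $a$ is a deterministic vector and $\Xi'$ is independent of $\Lambda$. With $\alpha=\|a\|^2$ we have $E\|\Xi'\|^2=\kappa$, $\alpha+\kappa=\delta$, and
\[
\|\Xi\|^2=\alpha\Lambda^2+2\langle a,\Xi'\rangle\Lambda+\|\Xi'\|^2 .
\]
Fix $n\ne0$. Conditionally on $\Xi'$, apply \eqref{pert} to the function $f(\cdot/n)$ and to
\[
p(y)=\big(\alpha y^2+2\langle a,\Xi'\rangle y+\|\Xi'\|^2\big)/n .
\]
Here $\varepsilon\le2(\alpha+\|\Xi'\|^2)/|n|$, so $E\varepsilon^2\le12\delta^2/n^2$. The mean of $p(y)$ is $(\alpha y^2+\kappa)/n$. Averaging over $\Xi'$ therefore gives
\begin{equation}\label{cond}
E\big(f(S)\,|\,N=n\big)=\int f(y/n)\Big(\varphi(y)+\frac{\phi(y)}n\Big)dy+O\Big(\frac{\delta^2}{n^2}\Big),
\end{equation}
where $\phi(y)=-((\alpha y^2+\kappa)\varphi(y))'=(\alpha y^3+(\kappa-2\alpha)y)\varphi(y)$.

\emph{Step 3: integration over $N$.} We integrate \eqref{cond} against $\varphi(n)dn$ over $|n|>\delta$. The remainder contributes $O(\delta)$. The event $|N|\le\delta$ has probability $O(\delta)$, so it contributes $O(\delta)$ to both $Ef(S)$ and $Ef(\Lambda/N)$. Substituting $y=nx$ and using that $\phi$ is odd, we obtain
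\[
Ef(S)=\int f\,d\Ca_i+\int f(x)g(x)dx+O(\delta),\qquad g(x)=2\int_\delta^\infty\varphi(n)\phi(nx)dn .
\]
With $\ell=1+x^2$ we have
\[
\int_\delta^\infty ne^{-n^2\ell/2}dn=\frac{e^{-\delta^2\ell/2}}\ell,\qquad\int_\delta^\infty n^3e^{-n^2\ell/2}dn=\Big(\frac{\delta^2}\ell+\frac2{\ell^2}\Big)e^{-\delta^2\ell/2},
\]
and therefore
\[
\pi g(x)=e^{-\delta^2\ell/2}\Big(\frac{\kappa x}\ell-\frac{2\alpha x}{\ell^2}+\frac{\alpha\delta^2x^3}\ell\Big).
\]
The last two terms, with their exponential factor, have $L^1(\R)$ norm at most $2\alpha$ each. For the first term,
\[
\int\frac{|x|}\ell\Big|e^{-\delta^2\ell/2}-\mathbf 1_{\{|x|\le1/\delta\}}\Big|dx\le\int_{|x|\le1/\delta}\frac{\delta^2|x|}2dx+\int_{|x|>1/\delta}\frac{e^{-\delta^2x^2/2}}{|x|}dx\le C .
\]
Hence $|Ef(S)-\int f\,d\mu|\le C\delta$, uniformly over $|f|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{comp}]
Substituting $dG_s=dX_s-\theta X_sds$ in $Y_t$ and integrating by parts gives
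\begin{equation}\label{ibp}
2\theta\langle e_t,X\rangle=X_t-Y_t .
\end{equation}
Also $2\theta\|e_t\|^2=1-e^{-2\theta t}$. Inserting both in $\|X\|^2=\|V\|^2+2X_t\langle e_t,X\rangle-X_t^2\|e_t\|^2$ proves \eqref{c1}.

Put $b=m-e_t$. Then $V=\Xo+bX_t$, so
\begin{equation}\label{split}
A_t=E\|\Xo\|^2+\tau^2\|b\|^2 .
\end{equation}
Multiplying \eqref{ibp} by $X_t$ and taking expectations gives $2\theta\langle e_t,m\rangle=1-E(X_tY_t)/\tau^2$. Hence
\begin{equation}\label{re}
2\theta\|m\|^2=1+e^{-2\theta t}-\frac{2E(X_tY_t)}{\tau^2}+2\theta\|b\|^2 .
\end{equation}
By \eqref{ibp} again, $2\theta\langle e_t,\Xo\rangle=E(Y_t|X_t)-Y_t$, whose standard deviation is $D(Y_t,X_t)/\tau$. Since $L=2\langle e_t,\Xo\rangle+2\langle b,\Xo\rangle$, we deduce from \eqref{split} that
\[
\Big|\tau\lambda-\frac{D(Y_t,X_t)}\theta\Big|\le2\tau\|b\|\big(E\|\Xo\|^2\big)^{1/2}\le A_t .
\]
This is the second inequality of \eqref{c2}. Now $\theta/z_t=2\theta\|m\|^2-2i\theta\lambda/\tau$. By \eqref{split}, \eqref{re} and the last bound, the real and imaginary parts of the error in the first inequality are each at most $2\theta A_t/\tau^2$ in absolute value. This proves \eqref{c2}.

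The two upper bounds in \eqref{c3} follow from \eqref{split} and the fact that conditional expectation is an orthogonal projection. For the lower bound, note that $\Xo-E(\Xo|L)=V-E(V|X_t,L)$. The conditional expectation on the right takes its values in a deterministic subspace of $L^2[0,t]$ of dimension at most $2$. If $\Pi$ is the orthogonal projection onto that subspace, then
\[
E\|V-E(V|X_t,L)\|^2\ge A_t-E\|\Pi V\|^2\ge A_t',
\]
because $E\|\Pi V\|^2$ is at most the sum of the two largest eigenvalues of the covariance of $V$.
\end{proof}

\end{document}
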